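\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\vp}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{On Sidon systems and finite cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bourgain and Milman proved that a set of characters of a compact Abelian group
is Sidon as soon as its span has finite cotype for the sup-norm.
We show that this remains true for sets of irreducible representations of
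an arbitrary compact group, with a bound independent of their dimensions.
In contrast with the theorems of Rider and Pisier, it has no analogue for
uniformly bounded orthonormal systems, even if tensor powers are allowed.
We construct such a system, formed of multiples of semicharacters of a compact commutative
semigroup, whose span has cotype $q$ for every $q>2$, but which is not randomly Sidon and has no
Sidon tensor power. For an orthonormal system, cotype $q$ forces Gaussian sums
of length $n$ to have expected sup-norm at least of order $n^{1/2+1/q}$, and we prove that this is
sharp up to a logarithmic factor. The examples come from a general procedure that
enlarges a norm to a norm of cotype $q$ while keeping control of its Gaussian average.
\end{abstract}

There are three classical ways to recognize a Sidon set $\Lambda$ of characters on a compact
Abelian group $G$. By Rider's theorem \cite{Ri}, it is enough to check the Sidon inequality
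on average over random signs. By Pisier's theorem \cite{Pi}, it is enough that $\Lambda$ be
subGaussian. The third criterion involves only the Banach space $C_\Lambda$ spanned by
$\Lambda$ in $C(G)$: by a theorem of Bourgain and Milman \cite{BM}, it is enough that $C_\Lambda$
have finite cotype. The case of cotype 2 goes back to \cite{Pic,KP}.
See \cite{LQ} for an account of all three.

The first two criteria have been extended in two directions. They hold on
non-Abelian compact groups (see \cite{MaPi,P,Pir}). More surprisingly, by the work of
Bourgain and Lewko \cite{BoLe} and of Pisier \cite{P}, they survive without any group,
provided one passes to a tensor power. This paper settles both extension problems for
the third criterion.

Recall that a normed space has {\it cotype $q$ with constant $C$} ($2\le q<\infty$) if
all its finite sequences $(x_j)$ satisfy
$$\Big(\sum\|x_j\|^q\Big)^{1/q}\le C\Big(\E\big\|\sum \vp_jx_j\big\|^2\Big)^{1/2},$$
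where the $\vp_j$'s are independent uniform signs. By \cite{MP}, a space has finite cotype
(i.e. cotype $q$ for some $q$) iff it does not contain the spaces $\ell_\infty^n$ uniformly.
Let $(g_k)$ be independent standard Gaussian variables. A system $(\varphi_k)$ in
$L_\infty(T,m)$, where $m$ is a probability, is {\it Sidon} if
$\sum|a_k|\le C\|\sum a_k\varphi_k\|_\infty$ for some $C$ and all finite scalar sequences.
It is {\it randomly Sidon} if this holds with
$\E\|\sum g_ka_k\varphi_k\|_\infty$ on the right, and {\it $\otimes^r$-Sidon} if the system
$\varphi_k(t_1)\cdots\varphi_k(t_r)$ is Sidon on $T^r$.
For uniformly bounded orthonormal systems, it is proved in \cite{P} that subGaussian implies
$\otimes^2$-Sidon and that randomly Sidon implies $\otimes^4$-Sidon.

One would then expect a uniformly bounded orthonormal system
whose span has finite cotype to be $\otimes^r$-Sidon for some $r$.
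This is true for cotype 2. We show in \S\ref{s2} that it is false for every $q>2$.
What cotype $q$ gives is
$$\E\Big\|\sum\nolimits_1^n g_k\varphi_k\Big\|_\infty\ge c'\, n^{1/2+1/q}\qquad(c'>0),$$
and this is attained, up to a factor of order $(\log n)^{1/2-1/q}$, by a uniformly bounded
orthonormal system (Theorem \ref{t2}). There is even a single system that is not randomly Sidon,
whose span has cotype $q$ for all $q>2$, and for which the Gaussian cotype 2 constants on $n$ vectors grow as
slowly as we wish. These systems are made of multiples of semicharacters. For such systems
$\otimes^r$-Sidon is the same as Sidon, so the criteria of Rider and Pisier hold verbatim.
Thus the cotype criterion is the only one of the three that distinguishes groups from semigroups.
Nor is translation invariance of the norm enough: we find a homogeneous Banach space between $A(\T)$ and $C(\T)$,
different from $A(\T)$, that has cotype $q$ for all $q>2$ (Corollary \ref{circ}).

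All this rests on a general result about finite dimensional spaces, proved in \S\ref{s1}.
Consider a norm on $\R^n$ dominated by the $\ell_1$-norm, with Gaussian average at most $\delta n$, where
$\delta^2\ge\log(3n)/n$. Then there is a norm lying between these two that has cotype $q$
with constant 4 and Gaussian average $O_q(\delta^{1-2/q}n)$.

In \S\ref{s3} we prove the positive result. On any compact group, a set of irreducible
representations is Sidon iff its coefficients span a space of finite cotype
(Theorem \ref{t3}). To our knowledge this was not known for non-Abelian groups and $q>2$.
The Sidon constant is at most $K(q)C^{5q}$, where $C$ is the cotype $q$ constant. Since the dimensions
do not appear, this has content already for a single representation, in the spirit of \cite[\S6]{P}.
We make no claim that the exponent $5q$ is optimal.

Throughout, $c,c_0,c_1,\dots$ denote positive numerical constants, and $c$ may change from line to line.
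We use freely Kahane's inequality, the contraction principle and
Sudakov's minoration, for which we refer to \cite{LT}. We also use the fact that real and complex Gaussian
averages of a norm agree up to a factor $\sqrt2$.

\section{Enlarging a norm to a norm of cotype $q$}\label{s1}

Let $Q=[-1,1]^n$. Vectors of $\R^n$ are multiplied coordinatewise. We set
$\langle x,y\rangle=\sum x_ky_k$, $g=(g_1,\dots,g_n)$ and
$$|y|=\Big(n^{-1}\sum y_k^2\Big)^{1/2}.$$

\begin{thm}\label{t1}
Let $2<q<\infty$. Let $\|\cdot\|_0$ be a norm on $\R^n$ such that $\|x\|_0\le\sum|x_k|$ for all $x$.
Assume that $\E\|g\|_0\le\delta n$, where $\delta\ge(\log(3n)/n)^{1/2}$.
Then there is a norm $\|\cdot\|$ on $\R^n$, with dual unit ball $B$, such that:
\begin{itemize}
\item[\rm(i)] $\|x\|_0\le\|x\|\le\sum|x_k|$ for all $x$.
\item[\rm(ii)] $(\R^n,\|\cdot\|)$ has cotype $q$ with constant $4$.
\item[\rm(iii)] $\E\|g\|\le c\,q^{3/2}\delta^{1-2/q}n$.
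\item[\rm(iv)] If $y,z\in B$ then $yz\in3B$.
\end{itemize}
\end{thm}

By duality, cotype asks that any $m$ elements of $B$ be the Rademacher coefficients of a function
whose average norm is much smaller than $m$. In $\ell_\infty^n$ such a function is provided by the complex
Riesz product of Salem and Zygmund \cite{SZ}, that is, by
$$\Phi(x_1,\dots,x_m)={\rm Im}\prod\nolimits_1^m(1+ix_j).$$
We therefore want a small convex set that is stable under $\Phi$ on average over signs.
We will take the vectors that can be approximated at a prescribed rate by short formulas built from $\Phi$.
This is an approximation space in the sense of \cite{Pie}. The set is small because there are few short formulas.

Note that if $x_j\in\R$ and $\sum x_j^2\le1$, then $|\prod(1+ix_j)|\le e^{1/2}<2$. Hence $\Phi$ and its
first partial derivatives are bounded by $2$ on the Euclidean unit ball. For random signs there is a better estimate.

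\begin{lem}\label{lip}
If $u,v\in\R^m$ satisfy $\sum u_j^2\le1$ and $\sum v_j^2\le1$, then
$$\E\big(\Phi(\vp_1u_1,\dots,\vp_mu_m)-\Phi(\vp_1v_1,\dots,\vp_mv_m)\big)^2\le2e\sum(u_j-v_j)^2.$$
\end{lem}
\begin{proof}
Let $h=u-v$. At a point $w$ of the segment $[v,u]$, the derivative of $\prod(1+i\vp_jw_j)$ in the direction $h$ is
$$\prod(1+i\vp_jw_j)\ \sum h_j\frac{w_j+i\vp_j}{1+w_j^2}.$$
The product has modulus at most $e^{1/2}$. The real part of the sum is at most $(\sum h_j^2)^{1/2}$ in absolute value, since
$\sum w_j^2\le1$. Its imaginary part has $L_2$-norm at most $(\sum h_j^2)^{1/2}$.
It remains to integrate along the segment.
\end{proof}

We now fix the data of Theorem \ref{t1} and set
$$\alpha=\frac12-\frac1q,\qquad \frac1p=1-\frac1q=\frac12+\alpha,\qquad L=\delta^2n\ge\log(3n).$$
Let $H\subset Q$ be the dual unit ball of $\|\cdot\|_0$. By Sudakov's minoration, for each integer $s\ge1$ there
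is a set $H_s\subset H$ such that
\begin{equation}\label{net}
{\rm card}(H_s)\le e^{sL}\qquad\text{and}\qquad \forall h\in H\quad d(h,H_s)\le c\,s^{-1/2}.
\end{equation}
Here and below $d$ is the distance for the norm $|\cdot|$.

Let $\cC_1\subset\cC_2\subset\cdots$ be the smallest increasing sequence of subsets of $\R^n$ obeying the
following rules, where $\Phi$ is applied coordinatewise.
\begin{itemize}
\item[(a)] If $h\in H_s$ and $-1\le\theta\le1$, then $\theta h\in\cC_s$.
\item[(b)] If $y\in\cC_s$ and $z\in\cC_t$, then $yz\in\cC_{s+t}$.
\item[(c)] If $m\ge2$, $y_j\in\cC_{s_j}$, $b_j\in\R$, $\sum_1^m b_j^2\le1$ and $-1/2\le\theta\le1/2$, then
$$\theta\,\Phi(b_1y_1,\dots,b_my_m)\in\cC_{s_1+\dots+s_m}.$$
\end{itemize}
By induction, $\cC_s\subset Q$ and $\theta\cC_s\subset\cC_s$ for $-1\le\theta\le1$.
For real $s>0$ we put $\cC_s=\cC_{\lfloor s\rfloor}$, with $\cC_0=\{0\}$.
Rules (b) and (c) remain valid for real indices, and (c) also for $m=1$.
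Indeed, zero entries of $\Phi$ can be deleted, and $\Phi(x)=x$ in one variable.

\begin{lem}\label{count}
Each $\cC_s$ is compact. If $1\le s\le n$ is an integer, $\cC_s$ has a $(1/n)$-net for the sup-norm of
cardinality at most $\exp(csL)$.
\end{lem}
\begin{proof}
An element of $\cC_s$ is the value at the root of a formula. This is an ordered tree whose leaves are instances
of (a), with indices summing to at most $s$, and whose other vertices are instances of (b) or (c).
Each of the latter has at least two children, so there are fewer than $2s$ vertices.
There are at most $c^s$ choices for the tree, the rules and the indices of the leaves, and then at most $e^{sL}$ choices
for the vectors $h$. There remain at most $4s$ real parameters $\theta,b_j$, which range over a compact set.
This gives the compactness.

When the data are modified, the change of the output in sup-norm is at most $|\Delta\theta|$ in (a), at most
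$\|\Delta y\|_\infty+\|\Delta z\|_\infty$ in (b), and at most
$\sum(\|\Delta y_j\|_\infty+|\Delta b_j|)+2|\Delta\theta|$ in (c).
So the value at the root changes by at most twice the sum of the changes of the parameters.
Round each parameter towards $0$ to a multiple of $(10ns)^{-1}$. The constraints are preserved, and the value moves
by at most $1/n$. The number of rounded formulas is at most $c^se^{sL}(20ns+1)^{4s}$, and $L\ge\log(3n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $y\in Q$ define $N(y)\in[0,\infty]$ by
$$N(y)^2=2\alpha\int_0^\infty s^{2\alpha-1}d(y,\cC_s)^2\,ds.$$
The function $N$ is even and lower semicontinuous, and $N(\theta y)\le\theta N(y)$ for $0<\theta\le1$.
Since $d(y,\cC_s)$ is non-increasing in $s$, we have
\begin{equation}\label{rate}
d(y,\cC_s)\le s^{-\alpha}N(y).
\end{equation}
A change of variable gives, for any $\lambda>0$,
\begin{equation}\label{scal}
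2\alpha\int_0^\infty s^{2\alpha-1}d(y,\cC_{\lambda s})^2\,ds=\lambda^{-2\alpha}N(y)^2.
\end{equation}
If $h\in H$, then \eqref{net} gives $N(h)^2\le1+c\int_1^\infty s^{2\alpha-2}ds\le R^2$, where $R=c_1q^{1/2}\ge1$. We define
$$D=\{y\in Q\mid N(y)\le R\},\qquad B=\conv D,\qquad\|x\|=\max_{y\in D}\langle x,y\rangle.$$
Then $H\subset B\subset Q$, which is (i). Note also that
\begin{equation}\label{gauge}
\forall y\in Q\ \ \forall x\ne0\qquad\langle x,y\rangle\le\max(1,N(y)/R)\,\|x\|.
\end{equation}

To prove (ii), let $x_1,\dots,x_m\in\R^n$, and choose $z_j\in D$ with $\langle x_j,z_j\rangle=\|x_j\|$.
Let $a_j>0$ satisfy $\sum a_j^p=1$. Since $p<2$, we have $\sum a_j^2\le1$. Consider the $Q$-valued random vector
$$F=\tfrac12\Phi(\vp_1a_1z_1,\dots,\vp_ma_mz_m).$$
Expanding the product, we find $\E(\vp_jF)=a_jz_j/2$.
Given $s>0$, let $z_j^s$ be a nearest point to $z_j$ in $\cC_{sa_j^p}$, and define $F^s$ like $F$ with $z_j^s$ in place
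of $z_j$. By rule (c), $F^s\in\cC_s$ for every choice of signs. Applying Lemma \ref{lip} in each coordinate, we get
$$\E\, d(F,\cC_s)^2\le\E|F-F^s|^2\le\frac e2\sum a_j^2\,d(z_j,\cC_{sa_j^p})^2.$$
We integrate this using \eqref{scal}. Since $2-2\alpha p=p$, we obtain
$$\E N(F)^2\le\frac e2\sum a_j^{2-2\alpha p}N(z_j)^2\le\frac e2R^2.$$
By \eqref{gauge} and Cauchy--Schwarz,
$$\sum a_j\|x_j\|=2\,\E\Big\langle\sum\vp_jx_j,F\Big\rangle\le2(1+e/2)^{1/2}\Big(\E\big\|\sum\vp_jx_j\big\|^2\Big)^{1/2}.$$
Taking the supremum over $(a_j)$ gives (ii).

For (iii), we may assume $\delta\le1$, since $\E\|g\|\le n$ by (i). Let $J\ge0$ be the integer such that
$2^J\le\delta^{-2}<2^{J+1}$, so that $2^J\le n$.
For $0\le j\le J$ fix a net of $\cC_{2^j}$ as in Lemma \ref{count}. By \eqref{rate}, each $y\in D$ has an approximant $y_j$ in this net with
$|y-y_j|\le2R\,2^{-\alpha j}$. Put $y_{-1}=0$. As $y$ runs over $D$, the difference $y_j-y_{j-1}$ takes at most
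$\exp(c2^jL)$ values, each of Euclidean length at most $5R\,2^{-\alpha j}\sqrt n$. Writing
$y=(y-y_J)+\sum_0^J(y_j-y_{j-1})$, we get
$$\E\|g\|\le2Rn2^{-\alpha J}+cR\sum_{j=0}^J2^{-\alpha j}(n2^jL)^{1/2}
\le cRn\Big(\delta^{2\alpha}+\delta\sum_{j=0}^J2^{j/q}\Big)\le cRq\,\delta^{1-2/q}n.$$

Lastly, let $y,z\in D$. By rule (b), $d(yz,\cC_s)\le d(y,\cC_{s/2})+d(z,\cC_{s/2})$.
Hence \eqref{scal} gives $N(yz)\le2^{1+\alpha}R\le3R$, so that $yz\in3D$. Now (iv) follows by bilinearity.
\end{proof}

\section{Orthonormal systems}\label{s2}

We begin with what cotype does imply. The argument is the classical one based on the 2-summing norm
$\pi_2$ (compare \cite{Pic,KP}). By a theorem of Tomczak-Jaegermann \cite{TJ2}, if
$u:\ell_2^m\to E$ has rank at most $n$, there is a contraction $w:\ell_2^n\to\ell_2^m$ such that
$\pi_2(u)\le2(\sum_1^n\|uwe_j\|^2)^{1/2}$. Suppose that $E$ has cotype $q$ with constant $C$.
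Gaussian averages dominate Rademacher averages, and do not increase when $u$ is replaced by $uw$. So H\"older's inequality gives
\begin{equation}\label{pi2}
\pi_2(u)\le c\,C\,n^{1/2-1/q}\ \E\Big\|\sum\nolimits_1^m g_kue_k\Big\|.
\end{equation}

\begin{pro}\label{low}
Let $\varphi_1,\dots,\varphi_n\in L_\infty(T,m)$ be orthonormal. Assume that their span $E\subset L_\infty$ has cotype $q$
with constant $C$. Then for all scalars $a_k$
$$\sum|a_k|\le c\,C\,n^{1/2-1/q}\ \E\Big\|\sum g_ka_k\varphi_k\Big\|_\infty.$$
In particular, a uniformly bounded orthonormal system whose span has cotype $2$ is randomly Sidon, and hence
$\otimes^4$-Sidon.
\end{pro}
\begin{proof}
We may assume $a_k\ge0$. Define $u:\ell_2^n\to E$ by $ue_k=a_k\varphi_k$, and $v:E\to\ell_2^n$ by $v\varphi_k=e_k$.
Since $v$ is a restriction of the inclusion $L_\infty\subset L_2$, we have $\pi_2(v)\le1$. Therefore
$\sum a_k=\tr(vu)\le\pi_2(v)\pi_2(u)\le\pi_2(u)$, and we apply \eqref{pi2}.
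The implication from randomly Sidon to $\otimes^4$-Sidon is proved in \cite[\S2]{P}.
\end{proof}

The next theorem shows that this is essentially all that can be said. If $T$ is a compact commutative semigroup with unit,
we call {\it semicharacter} a continuous, unital, multiplicative scalar function on $T$.

\begin{thm}\label{t2}
In each of the following two cases there are a compact commutative semigroup $T$ with unit, a probability $m$ on $T$ with full
support, and an orthonormal system $(\varphi_k)_{k\ge1}$ formed of multiples of real semicharacters, with
$\|\varphi_k\|_\infty\le\sqrt2$, whose span $E\subset L_\infty(T,m)$ is as stated.
\begin{itemize}
\item[\rm(i)] Let $2<q<\infty$. Then $E$ has cotype $q$ with a numerical constant, and for all $n$
$$\E\Big\|\sum\nolimits_1^ng_k\varphi_k\Big\|_\infty\le c\,q^{3/2}\,n^{1/2+1/q}(\log3n)^{1/2-1/q}.$$
\item[\rm(ii)] Let $\omega(l)\ge1$ be any sequence increasing to $\infty$. Then $E$ has cotype $q$ for every $q>2$, and
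all finite sequences $f_1,\dots,f_l\in E$ satisfy
\begin{equation}\label{slow}
\Big(\sum\|f_i\|_\infty^2\Big)^{1/2}\le c\,\omega(l)\ \E\Big\|\sum g_if_i\Big\|_\infty.
\end{equation}
\end{itemize}
In both cases $(\varphi_k)$ is not randomly Sidon, and it is not $\otimes^r$-Sidon for any $r\ge1$, although
each of its tensor powers spans a space isometric to $E$.
\end{thm}

\begin{proof}
We first build a finite block, depending on $q>2$ and on an integer $n$ which is a power of 2.
Let $W\subset\{-1,1\}^n$ consist of the rows of the Walsh matrix and their negatives. This is a multiplicative group of order $2n$.
For $k\ne k'$ it contains some $w$ with $w_kw_{k'}=-1$.
We apply Theorem \ref{t1} with
$$\|x\|_0=\max_{w\in W}\langle x,w\rangle,\qquad\delta^2=2\log(3n)/n.$$
Then $W\subset B$. Let $B'=\conv(WB)$. By (iv) in Theorem \ref{t1},
\begin{equation}\label{bp}
B\subset B'\subset3B,\qquad B'\subset Q,\qquad WB'=B',\qquad B'B'\subset3B'.
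\end{equation}
It follows that
$$T_n=W\cup\tfrac13B'$$
is a compact commutative semigroup with unit. The coordinates $\gamma_k(y)=y_k$ are semicharacters on $T_n$.

Let $m_n$ be the average of the uniform probability on $W$ and of the normalized Lebesgue measure on $\frac13B'$.
It has full support and is invariant under multiplication by $W$. Hence the $\gamma_k$'s are orthogonal and have mean zero.
Moreover $1/2\le\|\gamma_k\|_2^2\le1$. We set $\varphi_k=\gamma_k/\|\gamma_k\|_2$.
Since $\frac13B\subset T_n\subset B$, for any $a\in\mathbb C^n$ we have
$$\tfrac13\max(\|{\rm Re}\,a\|,\|{\rm Im}\,a\|)\le\Big\|\sum a_k\gamma_k\Big\|_\infty\le\|{\rm Re}\,a\|+\|{\rm Im}\,a\|.$$
So the span of the block has cotype $q$ with a numerical constant. By the contraction principle,
\begin{equation}\label{blk}
\E\Big\|\sum\nolimits_1^ng_k\varphi_k\Big\|_\infty\le c\,q^{3/2}\,n\Big(\frac{\log3n}{n}\Big)^{1/2-1/q}.
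\end{equation}

Now take a sequence of such blocks, with parameters $(n_j,q_j)$ and spans $E_j$. Let $(T,m)$ be the product of the
corresponding probability spaces, and list the functions block after block. They form an orthonormal system.
Each $f_j\in E_j$ is an odd function of the $j$-th variable. Considering real and imaginary parts, we get
$$\tfrac12\sum\|f_j\|_\infty\le\Big\|\sum f_j\Big\|_\infty\le\sum\|f_j\|_\infty.$$
Thus $E$ is 2-isomorphic to the algebraic $\ell_1$-sum of the $E_j$'s. By the inequalities of Minkowski and Kahane,
a cotype inequality that holds uniformly in the $E_j$'s passes to their $\ell_1$-sum, up to a numerical factor.
The same applies to \eqref{slow}.

For (i), take $q_j=q$ and $n_j=2^j$ $(j\ge0)$, and add up the estimates \eqref{blk} over the blocks with $2^j\le n$.

For (ii), let $j\ge2$ and choose $l_j$ with $\omega(l_j)\ge j$. Then choose $n_j$ so large that $\alpha_j=\log j/\log n_j$ satisfies
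$$\alpha_j\le\min(1/4,1/j),\qquad l_j^{\alpha_j}\le2,\qquad(\log3n_j)^{\alpha_j}\le2.$$
Define $q_j\in(2,4]$ by $\alpha_j=1/2-1/q_j$. Since $q_j\to2$ and each $E_j$ is finite dimensional, $E$ has cotype $q$ for every $q>2$.
By \eqref{pi2}, the space $E_j$ satisfies \eqref{slow} with $\min(l,n_j)^{\alpha_j}$ in place of $\omega(l)$.
This quantity is at most $2$ if $l\le l_j$, and at most $n_j^{\alpha_j}=j\le\omega(l)$ otherwise. This proves \eqref{slow}.
On the other hand, by \eqref{blk} the Gaussian average of the $j$-th block is at most $cn_j/j$.

In both cases the system is not randomly Sidon, and a fortiori not Sidon. Finally,
$$\varphi_k(t_1)\cdots\varphi_k(t_r)=\lambda_k^{r-1}\varphi_k(t_1\cdots t_r)\qquad\text{with }1\le\lambda_k\le\sqrt2,$$
and $f\mapsto f(t_1\cdots t_r)$ is an isometry for the sup-norm. This gives the assertions on tensor powers.
\end{proof}

\begin{rem}[Unimodular examples]
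If we give up the semigroup, we can obtain (i) and (ii), and the failure of the randomly Sidon property, with complex
functions of modulus one. Indeed, let $z\in\frac16B'$. By \eqref{bp}, $z^k\in2^{-k}B'$ for $k\ge1$. Since $1\in B'$,
the Taylor series shows that $(1-z^2)^{1/2}\in2B'$. Equip $W\times\frac16B'$ with its uniform probability, and let
$$\psi_k(w,z)=w_k\big((1-z_k^2)^{1/2}+iz_k\big).$$
These functions are unimodular, orthonormal and odd in $w$. The norm $\|\sum a_k\psi_k\|_\infty$ is equivalent to
$\|{\rm Re}\,a\|+\|{\rm Im}\,a\|$ with numerical constants; for the lower bound, subtract the values at $z$ and $-z$.
The blocks are then assembled as before.
\end{rem}

Recall that a homogeneous Banach space on the circle $\T$ is a Banach space of functions on which the translations
act isometrically and strongly continuously. We denote by $A(\T)$ the space of absolutely convergent Fourier series.

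\begin{cor}\label{circ}
There is a homogeneous Banach space $X$ with $A(\T)\subsetneq X\subset C(\T)$, in which every character has norm $1$,
and which has cotype $q$ for every $q>2$.
\end{cor}
\begin{proof}
Apply Theorem \ref{t1} to $\|x\|_0=\sup_t|\sum_1^nx_ke^{ikt}|$. By the classical estimate for random trigonometric
polynomials, we may take $\delta^2=c\log(3n)/n$. The ball $B$ contains the vectors $(\cos kt)_k$ and $(\sin kt)_k$ for all $t$.
For a polynomial $f=\sum_1^na_ke^{i(b+k)t}$ with spectrum in a given interval $(b,b+n]$ of integers, set
$$\|f\|_X=\sup_t\,\sup_{y\in B}\Big|\sum\nolimits_1^na_ky_ke^{ikt}\Big|.$$
This norm is translation invariant and lies between $\|f\|_\infty$ and $\sum|a_k|$. By (iv) in Theorem \ref{t1}, it is equivalent to
$\|{\rm Re}\,a\|+\|{\rm Im}\,a\|$ with numerical constants.
Place on disjoint intervals a sequence of such blocks, with parameters $(n_j,q_j)$ as in the proof of Theorem \ref{t2} (ii).
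Let $X$ be the $\ell_1$-sum of these blocks and of the lines spanned by the remaining characters.
As before, $X$ has cotype $q$ for every $q>2$. The Gaussian average of the $j$-th block is $O(n_j/j)$, so $X\ne A(\T)$.
\end{proof}

\section{Sidon sets on a non-Abelian compact group}\label{s3}

Let $G$ be a compact group, and let $\Lambda\subset\widehat G$ be a set of pairwise inequivalent irreducible unitary
representations. We write $d_\pi=\dim(\pi)$, and we let $C_\Lambda\subset C(G)$ be the closed span of the coefficients of all $\pi\in\Lambda$.
The Sidon constant $S(\Lambda)$ is the least $S$ such that all finitely supported families $a_\pi\in M_{d_\pi}$ $(\pi\in\Lambda)$ satisfy
$$\sum d_\pi\tr|a_\pi|\le S\,\sup_{t\in G}\Big|\sum d_\pi\tr(a_\pi\pi(t))\Big|.$$
The set $\Lambda$ is called Sidon if $S(\Lambda)<\infty$.

\begin{thm}\label{t3}
A set $\Lambda\subset\widehat G$ is Sidon iff $C_\Lambda$ has finite cotype. More precisely, if $C_\Lambda$ has cotype $q$ with
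constant $C$, then
$$S(\Lambda)\le K(q)\,C^{5q},$$
where $K(q)$ depends only on $q$.
\end{thm}

Thus $C_\Lambda$ is either canonically isomorphic to the $\ell_1$-sum of the trace classes, or it contains the spaces $\ell_\infty^n$ uniformly.

The outline of the proof is modelled on the Abelian case \cite{Bo,BM} (see also \cite{LQ}). Cotype forces norming sets to be
large, up to a logarithmic loss. A Bernstein type inequality converts this into metric entropy, and
entropy gives back the Sidon property with a polynomial loss, which absorbs the logarithm.
In the Abelian case the logarithm is that of the distance to $\ell_1^n$. This is of no use here, since for the trace class
that distance is unbounded. We work instead with the covering properties of the unit ball of the operator norm.

Until the end of the proof we assume $\Lambda$ finite, and we write $S=S(\Lambda)$, so that $1\le S<\infty$.
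For a non-empty $A\subset\Lambda$ let
$$M_A=\bigoplus_{\pi\in A}M_{d_\pi},\qquad\tau(x)=\sum_{\pi\in A}d_\pi\tr x_\pi,\qquad D_A=\tau(1)=\sum_{\pi\in A}d_\pi^2.$$
We denote by $\|\cdot\|$ the operator norm on $M_A$, by $U_A$ its unit ball, and we put $\|x\|_2=\tau(x^*x)^{1/2}$. Let
$$\Gamma_A=\{(z\pi(t))_{\pi\in A}\mid t\in G,\ |z|=1\},\qquad B_A=\conv\Gamma_A.$$
Then $\Gamma_A$ is a compact group of unitaries, and $B_A$ is stable under products.
We view $M_A$ as a real space of dimension $2D_A$. For the pairing ${\rm Re}\,\tau(ax)$, the set $B_A$ is the dual unit ball of $C_A$. Therefore
\begin{equation}\label{incl}
S^{-1}U_A\subset B_A\subset U_A\subset\mathcal E_A:=\{x\mid\|x\|_2\le D_A^{1/2}\},
\end{equation}
and when $A=\Lambda$ the number $S$ is the least one for which the first inclusion holds.
We drop the index $A$ when there is no ambiguity.

In this section $g=(g_\pi)$ is a sequence of independent random matrices, where $g_\pi$ has independent complex Gaussian entries
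with mean $0$ and variance $1/d_\pi$. The density of $g$ is proportional to $\exp(-\|x\|_2^2)$.
It is classical that $\E\|g_\pi\|^2\le c_0$ (see \cite{MaPi}).

\begin{lem}\label{cov}
Let $R,r>0$. Any subset of a translate of $R\mathcal E$ contains an $r$-net for the operator norm with cardinality at most
$\exp\big(c(R/r+R^2/r^2)D\big)$.
\end{lem}
\begin{proof}
We use the standard argument for the dual Sudakov inequality. Let $x_1,\dots,x_N\in R\mathcal E$ have mutual distances $>r$.
If $b^2\ge2c_0$, then by independence
$$\PP(\|g\|\le b)\ge(1-c_0/b^2)^{{\rm card}(A)}\ge\exp(-2c_0D/b^2).$$
The sets $(2b/r)x_j+bU$ are disjoint. By the symmetry of $U$, each has Gaussian measure at least
$\exp(-4b^2R^2D/r^2)\,\PP(\|g\|\le b)$. Hence $\log N\le(4b^2R^2/r^2+2c_0/b^2)D$.
Take $b^2=2c_0\max(1,r/R)$, and recall that a maximal separated set is a net.
\end{proof}

\begin{lem}\label{bern}
There is a numerical constant $\rho>0$ such that, if $\Sigma\subset\Gamma$ is a $\rho$-net of $\Gamma$ for the operator norm, then
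$B\subset2\conv\Sigma$.
\end{lem}
\begin{proof}
Let $\chi$ be the trapezoidal function equal to $1$ on $[-\theta,\theta]$ and to $0$ outside $[-2\theta,2\theta]$.
Let $f(x)=(1-e^{ix})\chi(x)$ on $[-\pi,\pi]$. Then $|f|\le2\theta$ and $|f'|\le3$, so that
$$\sum|\hat f(k)|\le\|f\|_1+2\|f'\|_2=O(\theta^{1/2}).$$
Fix $\theta$ so that this is at most $1/2$, and let $\rho=|1-e^{i\theta}|$.
If $u\in\Gamma$ and $\|1-u\|\le\rho$, the spectral theorem gives $1-u=\sum\hat f(k)u^k\in\frac12B$.
Every element of $\Gamma$ is of the form $\sigma u$ with $\sigma\in\Sigma$ and $u$ as above.
Hence $B\subset\conv\Sigma+\frac12B$, and we conclude by comparing support functions.
\end{proof}

It is here that we need the group: on the semigroups of \S\ref{s2} there are no inverses with which to form $u$.

\begin{lem}\label{big}
Assume that $C_\Lambda$ has cotype $q$ with constant $C$. Let $\Sigma\subset B$ be a finite set such that $B\subset2\conv\Sigma$. Then
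$$\log{\rm card}(\Sigma)\ge\big(c_2\,C\log(eS)\big)^{-q}D.$$
\end{lem}
\begin{proof}
We first recall M\'ela's device \cite{Me}, which is used for the Mehler semigroup in \cite[\S1]{P}.
Choose an integer $k$ with $1\le k\le c\log(eS)$ and $k2^{-k}\le1/S$.
By Bernstein's inequality, any real polynomial $P$ of degree at most $k$ satisfies $|P'(0)|\le2k\sup_{[-1/2,1/2]}|P|$.
So there is a real measure $\sigma$ on $[-1/2,1/2]$ with $\|\sigma\|\le2k$ such that $\int P\,d\sigma=P'(0)$ for these polynomials.
For $j>k$ we have $|\int s^jd\sigma|\le1/S$.

On $\{-1,1\}^m$, let $T(s)$ be the Markov operator that multiplies the Walsh functions of degree $j$ by $s^j$.
Let $P_1$ be the projection onto degree $1$, and let $T=\int T(s)\,d\sigma(s)$.
Then $T$ has norm at most $2k$ on $L_2(Y)$ for any normed space $Y$. Moreover $P_1-T$ has norm at most $1/S$ on $L_2(Y)$
when $Y$ is a Hilbert space.

Let $y_1,\dots,y_m\in B$. By the cotype inequality and Hahn--Banach, there is $F:\{-1,1\}^m\to M_A$ such that
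$$P_1F=\sum\vp_jy_j,\qquad(\E\|F\|_B^2)^{1/2}\le Cm^{1-1/q},$$
where $\|\cdot\|_B$ is the gauge of $B$. Let $K=B+S^{-1}\mathcal E$.
Writing $P_1F=TF+(P_1-T)F$ and using $B\subset\mathcal E$, we find
$$\E\Big\|\sum\vp_jy_j\Big\|_K\le(2k+1)Cm^{1-1/q}.$$

We now apply Maurey's empirical method \cite{PiM}. Any $y\in\conv\Sigma$ is the mean of a $\Sigma$-valued random vector.
If $Z_1,\dots,Z_m$ are independent copies of it, symmetrization gives
$$\E\Big\|y-m^{-1}\sum Z_j\Big\|_K\le\eta:=2(2k+1)Cm^{-1/q}.$$
Hence $B$ is covered by ${\rm card}(\Sigma)^m$ translates of $2\eta K$.
By Lemma \ref{cov} and \eqref{incl}, $S^{-1}\mathcal E$ is covered by $e^{c_3D}$ translates of $B$, and so $K$ is covered by
$e^{c_3D}$ translates of $2B$. Comparing volumes, we get
$$1\le{\rm card}(\Sigma)^m\,e^{c_3D}(4\eta)^{2D}.$$
There is an integer $m\le(c_2C\log(eS))^q$ for which $(4\eta)^2\le e^{-c_3-1}$. Then $m\log{\rm card}(\Sigma)\ge D$.
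\end{proof}

\begin{rem}
Whether such an estimate holds in every space of finite cotype, with no logarithm, is Pisier's dichotomy problem.
For this we refer to \cite{STJ} and to the recent preprint \cite{Di}. We use nothing from these papers.
\end{rem}

That entropy implies the Sidon property is due to Pisier (see \cite{Pir} and \cite[\S\S5--6]{P}).
We need a polynomial dependence of the constants, so we give a proof. Its last step adapts the argument of \cite{P}.

\begin{pro}\label{ent}
Let $0<\delta\le1$. Assume that, for every non-empty $A\subset\Lambda$, at least $\exp(\delta D_A)$ translates of $\delta\mathcal E_A$
are needed to cover $\Gamma_A$. Then $S\le c\,\delta^{-9/2}$.
\end{pro}
\begin{proof}
Here $M,\Gamma,B,U$ refer to $A=\Lambda$. We first show that, with $\beta=c_4\delta^{3/2}\le1$, every central element
$a=(a_\pi I)$ with $a_\pi\ge0$ satisfies
\begin{equation}\label{cent}
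\E\sup_{u\in\Gamma}{\rm Re}\,\tau(ag^*u)\ge\beta\,\tau(a).
\end{equation}
We may assume $\max a_\pi=1$. The Gaussian process in \eqref{cent} is stationary on $\Gamma$, and its $L_2$-metric is
$2^{-1/2}\|a(u-v)\|_2$. Let $N(\vp)$ be the covering numbers of $\Gamma$ for the metric $\|a(u-v)\|_2$.
By Fernique's theorem on stationary processes (\cite{Fe}, and \cite{MaPi} for non-Abelian groups), the left hand side of \eqref{cent} is at least
$$c\int_0^\infty(\log N(\vp))^{1/2}\,d\vp.$$
For $k\ge1$ let $A_k=\{\pi\mid a_\pi>2^{-k}\}$ and $D_k=D_{A_k}$. The assumption gives
$$\log N(\vp)\ge\delta D_k\qquad\text{whenever}\qquad\vp\le\delta2^{-k}D_k^{1/2}.$$
Let $J$ be the set of integers $j$ such that $4^j\le D_k<4^{j+1}$ for some $k$, and let $k_j$ be the least such $k$. Then
$$\tau(a)\le\sum_{k\ge1}2^{-k}D_k\le8\sum_{j\in J}4^j2^{-k_j}.$$
A sum of distinct powers of 2 is at most twice its largest term, so
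$$(\log N(\vp))^{1/2}\ge\tfrac12\delta^{1/2}\sum_{j\in J}2^j\,1_{\{\vp\le\delta2^{j-k_j}\}}.$$
Integrating in $\vp$, we obtain \eqref{cent}.

To a measurable map $F:M\to B$ associate the numbers
$$v_\pi(F)=d_\pi^{-1}\,\E\,{\rm Re}\,\tr\big(g_\pi^*F(g)_\pi\big).$$
The vectors $(v_\pi(F))$ form a compact convex subset of $\R^\Lambda$. By \eqref{cent} and the minimax theorem, there is
$F$ such that $v_\pi(F)\ge\beta$ for all $\pi$. Replace $F$ by
$$x\mapsto\int_\Gamma\int_\Gamma u^{-1}F(uxv)v^{-1}\,du\,dv.$$
This map still takes values in $B$ and has the same numbers $v_\pi$. So we may assume $F(uxv)=uF(x)v$ for all $u,v\in\Gamma$.

Let $F=\sum F_k$ be the Hermite expansion of $F$ with respect to the law of $g$. Since $F$ is odd, only odd $k$ occur.
The component $F_1$ is a real linear map that commutes with the action of $\Gamma\times\Gamma$. In particular it is complex linear.
The spaces $M_{d_\pi}$ are inequivalent irreducible $G\times G$-modules, so by Schur's lemma $F_1(x)=bx$ for some central element
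$b=(b_\pi I)$. Moreover ${\rm Re}\,b_\pi=v_\pi(F)\ge\beta$.

Let $z\in M$ be unitary, and put $\widetilde F(x)=F(x^*z)$. The map $x\mapsto x^*z$ is orthogonal, so $\widetilde F_k(x)=F_k(x^*z)$.
Let $g'$ be an independent copy of $g$ and let $0<\vp<1$. Since $B$ is convex, compact and stable under products, it contains
$$\E\Big(F(g)\,\widetilde F\big(\vp g+(1-\vp^2)^{1/2}g'\big)\Big)=\sum_k\vp^k\,\E\big(F_k(g)\widetilde F_k(g)\big)=\vp b^2z+r.$$
Here we used $\E(gg^*)=1$, and $r$ is the sum of the terms with $k\ge3$. For unit vectors $\xi,\zeta$, Cauchy--Schwarz and Parseval give
$$|\langle r\xi,\zeta\rangle|\le\vp^3\big(\E\|\widetilde F(g)\xi\|^2\big)^{1/2}\big(\E\|F(g)^*\zeta\|^2\big)^{1/2}\le\vp^3.$$
As $U$ is the convex hull of the unitaries and $\beta^2U\subset b^2U$, we conclude that
$$\vp\beta^2U\subset B+\vp^3U.$$
Taking $\vp=\beta/2$ yields $\frac38\beta^3U\subset B$. Thus $S\le3\beta^{-3}$.
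\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
If $\Lambda$ is Sidon, then $C_\Lambda$ is isomorphic to an $\ell_1$-sum of trace classes, which has cotype 2 by \cite{TJ1}.

Conversely, assume that $C_\Lambda$ has cotype $q$ with constant $C$. It suffices to treat finite sets $\Lambda$. Let
$$\delta_0=\big(c_2C\log(eS)\big)^{-q},$$
where we may suppose $c_2\ge1$. By Lemmas \ref{bern} and \ref{big}, for every non-empty $A\subset\Lambda$, any $\rho$-net of $\Gamma_A$ for the operator
norm has at least $\exp(\delta_0D_A)$ elements.
Let $\delta=c_5\delta_0$, where $c_5\le1/2$ is a small enough numerical constant. By Lemma \ref{cov}, the intersection of $\Gamma_A$ with a translate
of $\delta\mathcal E_A$ has a $\rho$-net with at most $\exp(\delta_0D_A/2)$ elements.
So the assumption of Proposition \ref{ent} holds, and we obtain
$$S\le c\,\big(c_2C\log(eS)\big)^{9q/2}.$$
The factor $(\log(eS))^{9q/2}$ is at most $S^{1/10}$ times a constant depending only on $q$. Since $S$ is finite,
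it follows that $S\le K(q)C^{5q}$.
\end{proof}

\begin{rem}[A single representation]
Let $\pi$ be irreducible of dimension $d$, and equip $M_d$ with the norm $\sup_{t\in G}|\tr(a\pi(t))|$.
It is shown in \cite[\S6]{P} that this norm is equivalent to $\tr|a|$ iff the character of $\pi$ is subGaussian, the constants
controlling one another independently of $d$. Theorem \ref{t3} adds a third equivalent condition, which is purely isomorphic:
for some fixed $q<\infty$, the cotype $q$ constant of this norm is bounded.
\end{rem}

\end{document}
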